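\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Cost of Energy Transfer by Point Interaction Controls in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a time dependent point interaction in 3-D has to be in order
to move a particle into the bound state of energy $-E$. The cost of a control
is the time integral of its binding energy. For a fixed initial state and a
fixed control time, we prove that the best transfer probability at cost
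$\frac{\log E}{2\pi}(\log\log E+\log\log\log E+x)$ tends to
$p_*\exp(-\frac{2}{\pi}e^{-x})$ as $E\to\infty$. Here $p_*$ is the limit
obtained with no restriction on the cost. We also give an integral test which
decides whether controls obeying a given monotone bound can absorb mass at the
interaction centre in finite time. The proofs combine the Mellin transform of
the charge equation with a sharp trace inequality.
\end{abstract}

\section{Introduction}

A point interaction in $\R^3$ describes a force whose range is negligible on
the scale of the wave function. It depends on one real parameter $\alpha$,
proportional to the inverse scattering length. For $\alpha<0$ it has exactly
one bound state, of energy
\[
-16\pi^2\alpha^2 ,
\]
see \cite{Albeverio}. The family of these Hamiltonians is not uniformly bounded
from below. By varying $\alpha$ in time one can therefore try to extract an
arbitrarily large energy from a single particle.

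Mantile \cite{Mantile} proposed to use $\alpha(t)$ as a control for the transfer
from scattering states to the bound state. He studied the local surjectivity of
the transition amplitude when the energy of the target is fixed. Local and
approximate controllability by point interactions have since been investigated
for confined particles in one dimension \cite{Mantile1D,BLP}. Ionization and
recapture have been analysed for prescribed profiles, such as periodic ones
\cite{CDFM} and slow passages near the threshold \cite{SP,Azizi}.

Here we let the target vary and ask how the size of the control must grow with
the energy that is transferred. We measure the size by the time integral of the
binding energy, a quantity which is invariant under the scaling of the equation.
We determine the least cost up to an error $o(\log E)$, which is precise enough
to show its dependence on the required probability. The minimum is taken over
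all controls, with no monotonicity or adiabatic assumption. We then treat the
limiting case in which the binding energy becomes infinite in finite time.

\section{The Cost of a Point Interaction Control and the Main Results}

The map $\psi\mapsto u=\sqrt{4\pi}\,r\psi$ identifies the radial functions in
$L^2(\R^3)$ with $L^2(0,\infty)$. On this subspace the point interaction
$H_\alpha$ acts as $-d^2/dr^2$, with the boundary condition
$u'(0)=4\pi\alpha u(0)$. On the orthogonal complement it is the free
Hamiltonian. For $\alpha<0$ we denote by
$\psi_\alpha=\sqrt{2|\alpha|}\,e^{-4\pi|\alpha|r}/r$ the normalized bound state.

Let $U_t=e^{it\Delta}$, with kernel $U(t,\cdot)$. A real, locally bounded
function $\alpha(t)$ generates a unitary propagator (see \cite{Yafaev} and
\cite[Section 2]{Mantile}). For a smooth initial state $\phi$ with compact
support it is given by
\begin{equation}
\left\{
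\begin{array}{l}
\displaystyle\psi(t)=U_t\phi+i\int_0^tU(t-t',\cdot)\,q(t')\,dt',\\[3mm]
\displaystyle q(t)+4\sqrt{\pi i}\int_0^t\frac{\alpha(t')q(t')}{\sqrt{t-t'}}\,dt'
=4\sqrt{\pi i}\int_0^t\frac{U_{t'}\phi(0)}{\sqrt{t-t'}}\,dt'.
\end{array}
\right. \label{evolution}
\end{equation}
The function $q$ is the \emph{charge}. With $\alpha_-=\max(-\alpha,0)$, the
binding energy at time $t$ is $16\pi^2\alpha_-(t)^2$. We define the \emph{cost}
up to time $t$ by
\[
\A(t)=16\pi^2\int_0^t\alpha_-(t')^2\,dt' .
\]

Fix $T>0$ and $\phi$. For $E>0$ put $\bar\alpha=-\sqrt E/4\pi$. As in
\cite{Mantile}, we consider strengths $\alpha\in\bar\alpha+H^1_0(0,T)$ and the
amplitude $F(\alpha)=(\psi(T),\psi_{\bar\alpha})$. Notice that our $\alpha$ is
the total strength, whereas in \cite{Mantile} this letter denotes the deviation
from $\bar\alpha$. The best probability with budget $A$ is
\[
P(E,A)=\sup\left\{|F(\alpha)|^2:\ \alpha\in\bar\alpha+H^1_0(0,T),\ \A(T)<A\right\}.
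\]

\begin{theorem}
\label{T1}
Let $T>0$ and $\phi\in L^2(\R^3)$ with $\|\phi\|=1$. The limit
$p_*=\lim_{E\to\infty}P(E,+\infty)$ exists, and it is positive if and only if the
radial part of $\phi$ is not zero. For every $x\in\R$,
\begin{equation}
\lim_{E\to\infty}P\left(E,\ \frac{\log E}{2\pi}
\left(\log\log E+\log\log\log E+x\right)\right)
=p_*\exp\left(-\frac{2}{\pi}e^{-x}\right). \label{gumbel}
\end{equation}
Consequently, for $0<p<p_*$, the infimum of the costs of the controls with
$|F(\alpha)|^2\ge p$ is
\begin{equation}
\frac{\log E}{2\pi}\left(\log\log E+\log\log\log E+\log\frac2\pi
-\log\log\frac{p_*}{p}+o(1)\right),\qquad E\to\infty. \label{cost}
\end{equation}
\end{theorem}

Since $(\phi,\psi_{\bar\alpha})\to0$, nothing changes if $\phi$ is replaced by its
projection on the scattering states of $H_{\bar\alpha}$.

Now let $\alpha\in L^\infty_{loc}[0,T)$ be possibly unbounded near $T$. We shall
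see that $\psi(t)$ always has a weak limit $\psi(T)$ as $t\uparrow T$. We call
$\|\phi\|^2-\|\psi(T)\|^2$ the \emph{absorbed mass}. It vanishes exactly when the
convergence is strong. We say that $\alpha$ is \emph{dominated} by a function $g$
if
\[
16\pi^2\alpha_-(t)^2\le\frac{1}{T-t}\;g\left(\log\frac{T}{T-t}\right)
\qquad\text{for almost all $t$ close to $T$}.
\]

\begin{theorem}
\label{T2}
Let $T$, $\phi$ and $p_*$ be as in Theorem \ref{T1}. Let
$g:[0,\infty)\to(0,\infty)$ be nondecreasing, and put
\[
J(g)=\int_0^\infty g(s)\,e^{-2\pi g(s)}\,ds .
\]
\begin{enumerate}
\item[(i)] If $J(g)=\infty$, the absorbed mass is zero for every control dominated
by $g$.
\item[(ii)] If $J(g)<\infty$ and $0<p<p_*$, there is a control dominated by $g$ such
that $\alpha(t)\to-\infty$ and
$\liminf_{t\uparrow T}|(\psi(t),\psi_{\alpha(t)})|^2\ge p$. Its absorbed mass is at
least $p$.
\end{enumerate}
\end{theorem}

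For example, let $p_*>0$ and $2\pi g(s)=\log s+c\log\log s$ for large $s$. Then
absorption is possible if and only if $c>2$.

\begin{remark}
The question whether a particle follows a moving level of a zero range
potential, and the critical role of strengths of order $|t|^{-1/2}$, go back to
Yafaev's work on large times \cite{Yafaev}. The iterated logarithm and the
constant $2\pi$ are familiar from the blow-up of the mass critical nonlinear
Schr\"odinger equation. There they were explained by an exponentially small
radiation from an almost self-similar core \cite{Fraiman,LPSS}, and the law was
proved near the soliton in \cite{Perelman,MR}. Kwak and Kwon \cite{KK} have
recently obtained a log-log lower bound beyond that regime, with the same
asymptotic coefficient, and they trace it to the linear equation. This mechanism
is also the one at work here. To our knowledge, what is new is its solution as an
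optimization problem over arbitrary controls, with matching bounds: the terms of
(\ref{cost}), the profile (\ref{gumbel}), and a necessary and sufficient test. The
last is an analogue of Petrovsky's criterion for the heat equation
\cite{Petrovsky}. None of these earlier results is used in our proofs.
\end{remark}

In Section 3 we reduce the problem to the half line and prove a trace inequality
for the charge. In Section 4 we pass to the time $s=-\log(T-t)$, in which the
charge equation is a convolution equation. Section 5 shows that a control of
small cost must lose mass. Section 6 constructs controls for which this loss is
asymptotically minimal. The two theorems are proved in Sections 7 and 8. Some
explicit computations are collected in Appendix A.

\section{The Radial System}

The nonradial part of $\phi$ evolves freely and is orthogonal to all bound
states, so we discard it. We write
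\[
u=\sqrt{4\pi}\,r\psi,\qquad\beta=4\pi\alpha,\qquad h=q/\sqrt{4\pi},\qquad
e_\kappa(r)=\sqrt{2\kappa}\,e^{-\kappa r}.
\]
Then $\A(t)=\int_0^t\beta_-^2$ and $F=(u(T),e_{\sqrt E})$. The propagator is denoted
by $\U(t,t')$. We use $(\cdot,\cdot)$ for the scalar product of states and
$\langle\cdot,\cdot\rangle$ for functions of time. Both are linear in the first
argument.

Let $\mathcal D_\theta u(r)=\theta^{1/4}u(\sqrt\theta r)$. If $u(t)$ is a solution
with control $\beta(t)$, then $\mathcal D_\theta u(\theta t)$ is a solution with control
$\sqrt\theta\beta(\theta t)$, and the cost is the same. We may thus take $T=1$. This
replaces $E$ by $ET$ and changes $x$ in (\ref{gumbel}) by $o(1)$, which is harmless
because $P$ is monotone in $A$. By homogeneity we assume $\|u_0\|=1$.

We call $u_0$ \emph{regular} if $u_0\in C_c^\infty(0,\infty)$. By unitarity, $\sqrt P$
is $1$-Lipschitz in $u_0$. Also, for a given control, the data for which $u(t)$
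converges weakly, or strongly, as $t\uparrow1$ form a closed subspace. It is
therefore enough to prove the limit statements for regular data.

The supremum defining $P$ can be taken over all $\beta\in L^\infty(0,1)$. Indeed, such
a $\beta$ is the a.e.\ limit of a uniformly bounded sequence in
$-\sqrt E+C_c^\infty(0,1)$, and the costs converge. For regular data the charges
converge uniformly, by the Picard series for (\ref{evolution}). The amplitudes then
converge by (\ref{overlap}) below.

\medskip
Put $\hat h(\eta)=(2\pi)^{-1/2}\int e^{-i\eta t}h(t)\,dt$. Let $\Lambda$ be the Fourier
multiplier equal to $\sqrt\eta$ for $\eta>0$ and to $-i\sqrt{|\eta|}$ for $\eta<0$.
It is a multiple of the causal half derivative:
\begin{equation}
\Lambda h(t)=\frac{e^{-i\pi/4}}{2\sqrt\pi}\int_{-\infty}^t
\frac{h(t)-h(t')}{(t-t')^{3/2}}\,dt' . \label{marchaud}
\end{equation}
For $h\in\dot H^{1/4}(\R)$ we have $\langle\Lambda h,h\rangle=K(h)-\frac i2\Phi(h)$, where
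\[
K(h)=\int_0^\infty\sqrt\eta\,|\hat h|^2d\eta,\qquad
\Phi(h)=2\int_{-\infty}^0\sqrt{|\eta|}\,|\hat h|^2d\eta .
\]
We recall that $\dot H^{1/4}\subset L^4$, and that multiplication by the indicator
$1_{<t}$ of $(-\infty,t)$ is bounded on $\dot H^{1/4}$, uniformly in $t$
\cite{Strichartz}.

Let $H_D$ be the Dirichlet Laplacian on the half line. It is diagonalized by the sine
transform $\tilde u(k)=\sqrt{2/\pi}\int_0^\infty u(r)\sin kr\,dr$. We define the
\emph{wave emitted by $h$} by
\begin{equation}
\widetilde{W_th}(k)=i\sqrt{\frac2\pi}\;k\int_{-\infty}^te^{-ik^2(t-t')}h(t')\,dt',
\qquad\text{so that}\qquad\|W_th\|^2=\Phi(1_{<t}h). \label{W}
\end{equation}
Thus $W_t:\dot H^{1/4}\to L^2(0,\infty)$ is bounded, uniformly in $t$. For regular
$u_0$, and with $h=0$ for $t<0$, the system (\ref{evolution}) becomes
\begin{equation}
u(t)=e^{-itH_D}u_0+W_th,\qquad\Lambda h+\beta h=n\quad(t>0),\qquad
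n(t)=\partial_r\left(e^{-itH_D}u_0\right)(0). \label{radial}
\end{equation}
The function $n$ is bounded, and $h$ is the half integral of a locally bounded function.
Hence $h$ belongs to the class $\mathcal X$ of continuous $H^{1/2}_{loc}$ functions which
vanish near $-\infty$. For $h\in\mathcal X$ we have (see Appendix A)
\begin{equation}
(W_th,e_\kappa)=\kappa^{-1/2}\int_0^\infty j(y)\,h(t-y/\kappa^2)\,dy, \label{overlap}
\end{equation}
where
\begin{equation}
|j(y)|\le C\min(y^{-1/2},y^{-3/2}),\qquad\int_0^\infty j(y)e^{-iy}dy=\frac1{\sqrt2}.
\label{j}
\end{equation}

\begin{lemma}
\label{green}
For $k=1,2$ let $u_k(t)=e^{-itH_D}f_k+W_th_k$, with $h_k\in\mathcal X$ and
$\tilde f_k$ rapidly decreasing. Put $n_k=\partial_r(e^{-itH_D}f_k)(0)$. Then
\begin{equation}
\frac d{dt}(u_1,u_2)=i\left[h_1\,\overline{(n_2-\Lambda h_2)}
-(n_1-\Lambda h_1)\,\overline{h_2}\right]. \label{greenf}
\end{equation}
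Moreover
\begin{equation}
\langle\Lambda1_{<t}h_1,1_{<t}h_2\rangle=\int_{-\infty}^t\Lambda h_1\,\overline{h_2},
\qquad(e^{-itH_D}f_1,W_th_2)=-i\int_{-\infty}^tn_1\overline{h_2}. \label{causal}
\end{equation}
\end{lemma}

\begin{proof}
Cut off $h_1$ smoothly after time $t$. The pairing
$\langle\Lambda1_{>t}h_1,1_{<t}h_2\rangle$ vanishes by causality if its first factor is
translated to the right. Translations are continuous in $\dot H^{1/4}$, so the pairing
itself vanishes. This gives the first identity in (\ref{causal}). The second follows from
(\ref{W}). Since $\Phi$ is the form of $i(\Lambda-\Lambda^*)$, the two identities imply
(\ref{greenf}).
\end{proof}

The next inequality links the charge to the cost. The value $2$ of its leading constant
is essential. We set $e_0=0$.

\begin{lemma}
\label{trace}
Let $h\in\dot H^{1/4}$ have compact support and satisfy $\sup_t\|W_th\|\le4$. Let
$0\le\kappa\in L^2(\R)$ and $R\ge0$, and suppose that $K(h)\le\int\kappa|h|^2dt+R$. Then,
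with an absolute constant $C$,
\[
K(h)\le2\int\kappa^2\,|(W_th,e_{\kappa(t)})|^2dt
+C\,\Phi(h)^{1/2}\left(1+\|\kappa\|_2^2\right)+4R .
\]
\end{lemma}

\begin{proof}
Split $h=h_++h_-$ according to the sign of the frequency. Suppose first that
$\hat h_+\in C_c^\infty(0,\infty)$. By (\ref{W}), $w(t)=W_th_+$ is given by
\[
w(t,r)=(2\pi)^{-1/2}\int_0^\infty e^{i\eta t-\sqrt\eta\,r}\,\hat h_+(\eta)\,d\eta .
\]
Hence $w(t,0)=h_+(t)$ and $\int\|\partial_rw\|^2dt=K(h_+)/2$. The form
$\|w'\|^2-\kappa|w(0)|^2$ has only one negative eigenvalue, $-\kappa^2$, with eigenfunction
$e_\kappa$. Therefore
\[
\int\kappa|h_+|^2dt\le\frac12K(h_+)+\int\kappa^2|(W_th_+,e_\kappa)|^2dt .
\]
Both sides are continuous on $\dot H^{1/4}$, so this holds for a general $h_+$.

Put $\delta=\Phi(h)^{1/2}\le4$ and $B=\int\kappa^2|(W_th,e_\kappa)|^2\le16\|\kappa\|_2^2$.
We may assume $\delta>0$. We have $\|h_-\|_4+\|W_th_-\|\le C\delta$. Use
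$|h|^2\le(1+\varepsilon)|h_+|^2+(1+1/\varepsilon)|h_-|^2$ with $\varepsilon=\delta/8$. The
hypothesis gives
\[
\frac{1-\varepsilon}2K(h)\le(1+\varepsilon)B+C\delta\left(1+\|\kappa\|_2^2\right)+R,
\]
and the statement follows because $\varepsilon\le1/2$.
\end{proof}

\section{The Charge in Logarithmic Time}

For $t<1$ we set
\[
t=1-e^{-s},\qquad Q(s)=e^{-s/4}h(t),\qquad b(s)=e^{-s/2}\beta(t),\qquad D=-i\,\frac d{ds}.
\]
Then $\beta_-^2dt=b_-^2ds$ and $\beta|h|^2dt=b|Q|^2ds$. It is shown in Appendix A that
$e^{-3s/4}\Lambda h=M(D)Q$, where
\begin{equation}
M=\rho-\frac i2a^2,\qquad\rho(\xi)=\frac{e^{\pi\xi}}{2\pi}
\left|\Gamma\left(\tfrac34+i\xi\right)\right|^2,\qquad
a(\xi)=\sqrt{2\rho(\xi)}\;e^{-\pi\xi}. \label{M}
\end{equation}
The charge equation becomes
\begin{equation}
M(D)Q+bQ=e^{-3s/4}n\qquad(s>0). \label{charge}
\end{equation}
If $h\in\dot H^{1/4}$ has compact support in $(-\infty,1)$, then
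\begin{equation}
K(h)=\langle\rho(D)Q,Q\rangle,\qquad\Phi(h)=\|a(D)Q\|^2 . \label{forms}
\end{equation}

We need three further facts from Appendix A.
\begin{enumerate}
\item[(a)] We have $|\rho'|\le C\rho$ and $\inf(\rho+a^2)>0$. As $\xi\to+\infty$,
$\rho(\xi)=\xi^{1/2}(1+O(\xi^{-2}))$, and this expansion can be differentiated.
\item[(b)] The convolution kernel $k_a$ of $a(D)$ is smooth away from $0$, and it decreases
rapidly at infinity with its derivatives. For $\chi\in C_c^\infty(\R)$, the commutators
$[a(D),\chi]$ and $[M(D),\chi]$ have norm at most $C\|\chi'\|_\infty$ on $L^2(\R)$.
\item[(c)] There is a unitary map $\T:L^2(\R)\to L^2(0,\infty)$ such that $W_1h=\T a(D)Q$
for $h$ as in (\ref{forms}). One has $\T^{-1}e_\kappa=\Psi(\cdot-\log\kappa^2)$ for a fixed
$\Psi\in L^2(\R)$. If $u_0$ is regular, $v_0=\T^{-1}e^{-iH_D}u_0$ satisfies $sv_0\in L^2(\R)$.
\end{enumerate}

\begin{lemma}
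\label{apriori}
For regular $u_0$ of norm one and any locally bounded control,
\[
\int_0^\sigma|Q|^2ds\le C\left(1+\int_0^\sigma b_-^2ds\right),
\]
with an absolute constant. The same holds for any other initial time.
\end{lemma}

\begin{proof}
Unitarity gives $\|W_th\|\le2$. By (\ref{radial}) and (\ref{causal}),
$K(1_{<t}h)\le\int_0^t\beta_-|h|^2+2$. Lemma \ref{trace} then yields
$K(1_{<t}h)\le C(1+\A(t))$, while $\Phi(1_{<t}h)\le4$. We conclude by (\ref{forms}) and (a).
\end{proof}

From now until the end of Section 5, $u_0$ is regular. Constants may depend on $u_0$ but
never on the control. For $\sigma\ge0$ and $t=1-e^{-\sigma}$ we represent the state by
\begin{equation}
v_\sigma=\T^{-1}e^{-i(1-t)H_D}u(t)=v_0+a(D)(1_{<\sigma}Q),\qquad\|v_\sigma\|=1. \label{v}
\end{equation}
The following lemma separates the radiation already emitted from the part of the state on
which the control can still act.

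\begin{lemma}
\label{split}
For every $\beta\in L^\infty_{loc}[0,1)$, $v_\sigma$ has a weak limit $V$ as $\sigma\to\infty$.
The remainder $Z_\sigma=v_\sigma-1_{<\sigma}V$ satisfies
\begin{equation}
\|Z_\sigma\|\le2,\qquad\|(s-\sigma)Z_\sigma\|\le C. \label{Z}
\end{equation}
In particular $u(t)$ converges weakly to $\T V$ as $t\uparrow1$.
\end{lemma}

\begin{proof}
Choose a Schwartz function $f$ with $(a(D)f)(0)=1$. By (\ref{v}),
\[
Q(\sigma)=\frac d{d\sigma}\langle v_\sigma,f(\cdot-\sigma)\rangle
+\langle v_\sigma,f'(\cdot-\sigma)\rangle ,
\]
and both scalar products are bounded by an absolute constant. For $s\notin[\sigma,\sigma']$
we have $v_{\sigma'}(s)-v_\sigma(s)=\int_\sigma^{\sigma'}k_a(s-s')Q(s')\,ds'$. An integration
by parts and (b) give
\[
|v_{\sigma'}(s)-v_\sigma(s)|\le C\operatorname{dist}(s,[\sigma,\sigma'])^{-2}
\]
whenever this distance is at least $1$. Hence $v_\sigma$ converges in $L^2_{loc}$, and so
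weakly, to some $V$ with $\|V\|\le1$. Moreover $|v_\sigma-V|\le C|s-\sigma|^{-2}$ for
$s\le\sigma-1$, and $|v_\sigma-v_0|\le C|s-\sigma|^{-2}$ for $s\ge\sigma+1$. Since
$sv_0\in L^2$ and $\sigma\ge0$, (\ref{Z}) follows.
\end{proof}

We call
\[
m(\sigma)=1-\int_{-\infty}^\sigma|V|^2ds
\]
the \emph{retained mass}. It is continuous and nonincreasing, and $m(\infty)$ is the absorbed
mass.

\section{The Loss of Mass at a Given Cost}

We shall interpret the forms of $a^2$, $\rho'$ and $\rho$ in terms of the lost mass, the
retained mass and the cost. They are tied together by a pointwise inequality.

\begin{lemma}
\label{symbol}
For small $\lambda>0$ we have $\lambda^{-1}a^2+\frac12\rho\ge\Xi(\lambda)\rho'$ on $\R$, where
\[
\Xi(\lambda)=\frac1{2\pi}\left(\log\frac4\lambda+\log\log\frac1\lambda+1+o(1)\right),
\qquad\lambda\to0 .
\]
\end{lemma}

\begin{proof}
Only the points where $\rho'>0$ matter. There $X=\rho/(2\rho')$ is bounded below by a positive
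constant, and $X=\xi+O(1/\xi)$ at $+\infty$. Define $\Xi(\lambda)$ as the infimum of
$Y=X(1+4e^{-2\pi\xi}/\lambda)$, and put $l=\log(1/\lambda)$. If $2\pi\xi\le l/2$, then
$Y\ge ce^{l/2}$. Otherwise write $2\pi\xi=l+\log4l+z$. Uniformly in this range,
\[
2\pi Y=l+\log4l+z+\frac{2\pi X}{l}\,e^{-z}+o(1).
\]
The factor $2\pi X/l$ is at least $1/3$, and it tends to $1$ uniformly for bounded $z$. The
result follows from $\min_z(z+e^{-z})=1$.
\end{proof}

Let $L$ be large, and put
\[
d=L^{4/5},\qquad\delta=L^{-1/40}.
\]
Throughout this section we assume
\begin{equation}
\int_0^Lb_-^2ds\le L\log L. \label{budget}
\end{equation}
By Lemma \ref{apriori}, the norm $N$ of $Q$ in $L^2(0,L)$ then satisfies
\begin{equation}
N/d\le CL^{-1/4},\qquad N^2/d\le CL^{1/4}. \label{N}
\end{equation}
We also define
\begin{equation}
\Pi(t,\kappa)=\sup_{\beta\in L^\infty(0,t)}|(u(t),e_\kappa)|,\qquad
p_L=\sup\left\{\Pi(t,\kappa)^2:\ 1-e^{-d}\le t\le1,\ \kappa^2\ge e^d\right\}. \label{Pi}
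\end{equation}

\begin{lemma}
\label{block}
Let $I=[\sigma_0,\sigma_0+L^{9/10}]\subset[0,L]$. Put $m_I=m(\sigma_0)$,
$\Delta_I=\int_I|V|^2$ and $\A_I=\int_Ib_-^2$, and assume $\Delta_I\le\delta^2$. Then there is a
cutoff $\chi$ such that $Q_\chi=\chi Q$ satisfies
\begin{align}
\|a(D)Q_\chi\|^2&\le\Delta_I+CL^{-1/4},\label{b1}\\
\langle\rho'(D)Q_\chi,Q_\chi\rangle&\ge(m_I-C\delta)|I|,\label{b2}\\
\langle\rho(D)Q_\chi,Q_\chi\rangle&\le2(m_I+C\delta)\A_I+CL^{1/4},\label{b3}\\
\langle\rho(D)Q_\chi,Q_\chi\rangle&\le2(p_L+C\delta)\A_I+C|I|.\label{b4}
\end{align}
\end{lemma}

\begin{proof}
Take a smooth $\chi$ with compact support in $(\sigma_0+d,\sigma_0+|I|)$, such that
$0\le\chi\le1$, $|\chi'|\le C/d$ and $\int\chi^2\ge|I|-3d$. Let $h_\chi$ be the function of $t$
which corresponds to $Q_\chi$.

\emph{The emitted wave.} Let $\sigma\in I$. We commute $\chi$ with $a(D)$, using (b) and
(\ref{N}). Then we apply (\ref{v}), (\ref{Z}) and $\|\chi v_0\|\le C/d$. This gives, in $L^2(\R)$,
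\begin{equation}
a(D)(1_{<\sigma}Q_\chi)=1_{<\sigma}\chi V+\chi(\sigma)Z_\sigma+O(L^{-1/4}). \label{local}
\end{equation}
At the right endpoint of $I$ we obtain (\ref{b1}). In particular $\Phi(h_\chi)\le C\delta^2$.

If $\chi(\sigma)\ne0$, then $[\sigma-d,\sigma]\subset I$. Splitting the integral at $\sigma-d$,
we find $|\langle1_{<\sigma}V,Z_\sigma\rangle|\le2\delta+C/d$. Since $\|v_\sigma\|=1$, it follows
that $\|Z_\sigma\|^2=m_I+O(\delta)$. Thus (\ref{local}) yields
\begin{equation}
\|W_th_\chi\|^2=\|a(D)(1_{<\sigma}Q_\chi)\|^2=\chi(\sigma)^2m_I+O(\delta),
\qquad t=1-e^{-\sigma}. \label{mass}
\end{equation}
This norm is zero before the interval and constant after it.

\emph{Proof of (\ref{b2}).} Put $\varphi=-2\im(\overline{Q_\chi}\,\rho(D)Q_\chi)$. This function is
supported in $I$ and has integral zero. By (\ref{causal}) and (\ref{M}),
\[
\|a(D)(1_{<\sigma}Q_\chi)\|^2=\int_{-\infty}^\sigma\varphi\,ds
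+\re\langle a(D)Q_\chi,a(D)(1_{<\sigma}Q_\chi)\rangle ,
\]
and the last term is $O(\delta)$. By Plancherel's theorem,
\[
\int_I\int_{-\infty}^\sigma\varphi\,ds\,d\sigma=2\im\langle\rho(D)Q_\chi,sQ_\chi\rangle
=-\int\rho\,\frac d{d\xi}|\hat Q_\chi|^2d\xi=\langle\rho'(D)Q_\chi,Q_\chi\rangle .
\]
Integrating (\ref{mass}) over $I$ gives (\ref{b2}).

\emph{Proof of (\ref{b3}).} Multiply (\ref{charge}) by $\chi^2\overline Q$, integrate, and take the
real part. By causality, $Q$ may be replaced by $1_{<L}Q$. From (b) and (\ref{N}) we get
\[
K(h_\chi)\le\int\beta_-|h_\chi|^2dt+CL^{1/4}.
\]
Apply Lemma \ref{trace} with $\kappa=\beta_-$ on the support of $\chi$ and $\kappa=0$ elsewhere:
\begin{equation}
K(h_\chi)\le2\int_{\operatorname{supp}\chi}b_-^2\,|(W_th_\chi,e_\kappa)|^2d\sigma
+C\delta\A_I+CL^{1/4}. \label{K}
\end{equation}
Together with (\ref{mass}), this is (\ref{b3}).

\emph{Proof of (\ref{b4}).} The points where $b_-<1$ contribute at most $C|I|$ to (\ref{K}). At
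the other points, $\kappa^2\ge e^\sigma\ge e^d$. By (\ref{overlap}) and $|j(y)|\le C/y$,
\[
|(W_th_\chi-\chi(\sigma)W_th,e_\kappa)|\le\frac C{d\,b_-(\sigma)^{1/2}}
\int_0^\infty\frac{y\,e^{3y/4}}{e^y-1}\,|Q(\sigma-y)|\,dy\le CL^{-1/4}.
\]
Also $|(e^{-itH_D}u_0,e_\kappa)|\le C\kappa^{-1/2}$. Therefore
$|(W_th_\chi,e_\kappa)|^2\le p_L+CL^{-1/4}$ at these points, and (\ref{K}) gives (\ref{b4}).
\end{proof}

\begin{lemma}
\label{loss}
Fix $m_0>0$. Let $L$ be large, assume (\ref{budget}), and let $0\le\sigma_1\le\sigma_2\le L$ with
$m(\sigma_2)\ge m_0$. Let $L^{-2}\le\lambda\le\lambda_0$, where $\lambda_0$ is a small absolute
constant. Then
\begin{align}
\int_{\sigma_1}^{\sigma_2}b_-^2ds&\ge\Xi(\lambda)(\sigma_2-\sigma_1)
-\frac1\lambda\log\frac{m(\sigma_1)}{m(\sigma_2)}-\mathcal R,\label{A}\\
p_L\int_{\sigma_1}^{\sigma_2}b_-^2ds&\ge\big(m(\sigma_2)\Xi(\lambda)-C\big)(\sigma_2-\sigma_1)
-\frac1\lambda-\mathcal R,\label{B}
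\end{align}
where $\mathcal R=C(L+\lambda^{-1})L^{-1/50}$ and $C$ depends only on $u_0$ and $m_0$.
\end{lemma}

\begin{proof}
Divide $[\sigma_1,\sigma_2]$ into at most $L^{1/10}$ intervals of length $L^{9/10}$ and a shorter
remainder. Discard the remainder and the intervals with $\Delta_I>\delta^2$. Since $\|V\|\le1$,
the discarded length is at most $2L^{19/20}$. Notice that $0<\Xi(\lambda)\le C\log L$.

On each remaining interval, Lemma \ref{symbol} and (\ref{b1})--(\ref{b3}) give
\[
\frac{\Delta_I}\lambda+m_I\A_I\ge m_I\,\Xi(\lambda)|I|
-C\left(\lambda^{-1}L^{-1/4}+\delta\A_I+\delta|I|\log L\right).
\]
The errors add up to at most $C(\lambda^{-1}L^{-3/20}+\delta L\log L)$. Divide by $m_I\ge m_0$, use
$\Delta_I/m_I\le\log\big(m_I/(m_I-\Delta_I)\big)$, and sum. This proves (\ref{A}). For (\ref{B}),
use (\ref{b4}) in place of (\ref{b3}) and sum without dividing, recalling that
$\sum\Delta_I\le1$.
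\end{proof}

\section{Two Families of Controls}

The first family moves a deep bound state with almost no loss, but at a large cost. It comes
from the known exact solutions for linearly contracting potentials \cite{BK}; see \cite{ADFT}
for their use with point interactions.

\begin{lemma}
\label{exact}
Let $0<\kappa_0\le\kappa_1$ and $\theta>0$. Let $1/\kappa(t)$ be affine on $[0,\theta]$, with
$\kappa(0)=\kappa_0$ and $\kappa(\theta)=\kappa_1$. The control $\beta=-\kappa$ has cost
$\theta\kappa_0\kappa_1$. It admits the solution
\[
z(t,r)=e^{i\varphi(t)}\exp\left(-\frac{i\dot\kappa}{4\kappa}r^2\right)e_{\kappa(t)}(r),
\qquad\varphi(t)=\int_0^t\kappa^2,
\]
and $\|z(t)-e^{i\varphi(t)}e_{\kappa(t)}\|\le C/(\theta\kappa_0\kappa(t))$.
\end{lemma}

\begin{proof}
The function $\dot\kappa/\kappa$ has derivative $(\dot\kappa/\kappa)^2$. With this identity, direct
differentiation gives $iz_t=-z_{rr}$ and $z_r(t,0)=-\kappa z(t,0)$. The estimate follows from
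$\|r^2e_\kappa\|=C\kappa^{-2}$ and $\dot\kappa/\kappa^2\le1/(\theta\kappa_0)$. The cost is an
elementary integral.
\end{proof}

\begin{lemma}
\label{pstar}
For every $u_0\in L^2(0,\infty)$ of norm one, $\Pi(t,\kappa)^2$ has a limit $p_*>0$ as $t\to1$
and $\kappa\to\infty$. In particular $p_L\to p_*$.
\end{lemma}

\begin{proof}
Scaling and unitarity give
\begin{equation}
|\Pi(t,\kappa)-\Pi(1,\sqrt t\,\kappa)|\le\|\mathcal D_tu_0-u_0\|, \label{scale}
\end{equation}
and the right side tends to $0$ as $t\to1$. Let $T_0<1$ and $\kappa\ge\kappa_0$. Using Lemma
\ref{exact} on $[T_0,1]$, we get
\[
\Pi(1,\kappa)\ge\Pi(T_0,\kappa_0)-\frac C{(1-T_0)\kappa_0^2}.
\]
Take the lower limit in $\kappa$, then the upper limit in $\kappa_0$, and let $T_0\to1$. By
(\ref{scale}), the limit exists.

Now use Lemma \ref{exact} on $[0,1]$, with $\kappa_0$ fixed and $\kappa_1\to\infty$. It gives
$\sqrt{p_*}\ge|(u_0,e^{-ir^2/4}e_{\kappa_0})|$. The Laplace transform is injective, so the right
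side is positive for some $\kappa_0$.
\end{proof}

The second family is almost self-similar. Its rate of loss per unit of $s$ is
\begin{equation}
\gamma(\omega)=\frac{a(\omega)^2}{\rho'(\omega)}=4\omega e^{-2\pi\omega}\left(1+O(\omega^{-2})\right),
\qquad\omega\to+\infty. \label{gamma}
\end{equation}

\begin{lemma}
\label{slow}
Fix $C_1$. Let $S<S'\le\infty$, and let $\omega$ be a smooth function on $[S/2,S')$ such that
\[
\tfrac17\log s\le\omega(s)\le\log s,\qquad|\omega^{(k)}(s)|\le C_1s^{-k}\log s\quad(k=1,2).
\]
Put $t_S=1-e^{-S}$. For $t=1-e^{-s}\ge t_S$ use the control $\beta=-\kappa$, where
$\kappa(t)=e^{s/2}\rho(\omega(s))$. Then
\[
\left|\left(\U(t,t_S)e_{\kappa(t_S)},e_{\kappa(t)}\right)\right|
=\exp\left(-\frac12\int_S^s\gamma(\omega)\right)+o(1)
\]
as $S\to\infty$ and $\int_{S/2}^S\gamma(\omega)\to0$, uniformly in $\omega$ and in $s\in[S,S')$.
\end{lemma}

\begin{proof}
\emph{An approximate charge.} Let $\Theta$ be smooth and nondecreasing, equal to $0$ for $s\le3S/4$
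and to $1$ for $s\ge S$, with $\Theta^{(k)}=O(S^{-k})$. Put
\[
B_0=\rho'(\omega)^{-1/2}\exp\left(-\frac12\int_S^s\gamma(\omega)\right),\qquad B=\Theta B_0,
\qquad\vartheta=\int_S^s\omega,\qquad Q_z=Be^{i\vartheta}.
\]
Let $h_z$ correspond to $Q_z$, and let $z(t)=W_th_z$. We have $B=O(\log s)$ and
$e^{-2\pi\omega}\le s^{-2\pi/7}$, where $2\pi/7>7/8$. Hence $B'$, $\omega'$, $(a^2)'(\omega)$ and
$(a^2)''(\omega)$ are $O(s^{-7/8})$, while $B''$ and $\omega''$ are $O(s^{-7/4})$. For $s\ge3S/4$
and $0\le y\le s/3$, Taylor's formula gives
\[
Q_z(s-y)=e^{i\vartheta(s)-i\omega(s)y}\left[B-yB'+\tfrac i2y^2\omega'B
+O\left((y^2+y^4)s^{-3/2}\right)\right].
\]
Insert this in formula (\ref{kernelM}) of Appendix A. The range $y>s/3$ gives an exponentially
small contribution, and so
\[
M(D)Q_z=e^{i\vartheta}\left[BM(\omega)-iB'M'(\omega)-\tfrac i2\omega'BM''(\omega)\right]+O(s^{-3/2}).
\]
Within the same error, $M'$ and $M''$ can be replaced by $\rho'$ and $\rho''$. We chose $B_0$ so
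that $a^2B_0+2\rho'B_0'+\rho''\omega'B_0=0$. Therefore
\begin{equation}
M(D)Q_z=\rho(\omega)Q_z-i\rho'(\omega)B_0\Theta'e^{i\vartheta}+O(s^{-3/2}). \label{quasi}
\end{equation}

\emph{The shape of $z$.} By Lemma \ref{green} and (\ref{quasi}),
\[
\|z(t_S)\|^2=-2\im\int_{-\infty}^S\overline{Q_z}\,M(D)Q_z
=\int2\Theta\Theta'\rho'(\omega)B_0^2+o(1)=1+o(1).
\]
For large $S$ the modulus $|h_z|=e^{s/4}\Theta B_0$ is nondecreasing. Let $s\ge S$. The time
$t-y/\kappa(t)^2$ corresponds to $s-\log(1+y/\rho(\omega)^2)$. Since $\rho(\omega)^2/\omega\to1$,
the quotient $h_z(t-y/\kappa^2)/h_z(t)$ tends to $e^{-iy}$ for each $y$, uniformly in $s$. By
(\ref{overlap}), (\ref{j}), dominated convergence and $2\rho\rho'\to1$,
\begin{equation}
|(z(t),e_{\kappa(t)})|^2=(1+o(1))\frac{|h_z(t)|^2}{2\kappa(t)}
=(1+o(1))\exp\left(-\int_S^s\gamma(\omega)\right). \label{zbound}
\end{equation}
In particular $z(t_S)$ equals $e_{\kappa(t_S)}$ up to a phase and an error $o(1)$ in norm.

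\emph{Comparison with the evolution.} Let $u$ be any solution with a regular datum of norm one at
time $t_S$, and let $Q$ be its charge. By Lemma \ref{apriori}, $\int_S^s|Q|^2\le Cs\log s$. Use
(\ref{greenf}), (\ref{quasi}) and the Schwarz inequality on dyadic intervals:
\[
|(z(t),u(t))-(z(t_S),u(t_S))|\le C\int_S^s\sigma^{-3/2}|Q(\sigma)|\,d\sigma
\le C\left(\frac{\log S}S\right)^{1/2}.
\]
Regular data are dense and $\U$ is unitary. Hence $\|z(t)-\U(t,t_S)z(t_S)\|=o(1)$, and
(\ref{zbound}) concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}

The assertions on $p_*$ follow from Lemma \ref{pstar}, and (\ref{cost}) follows by inverting
(\ref{gumbel}). It remains to prove (\ref{gumbel}) for regular $u_0$. Put
\[
L=\log E,\qquad A_x=\frac L{2\pi}(\log L+\log\log L+x).
\]

\emph{Upper bound.} Consider a sequence $E\to\infty$ and bounded controls of cost less than $A_x$,
with $|F|^2\to p>0$. Condition (\ref{budget}) holds for large $L$. Put $\sigma_2=L-\sqrt L$. By
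(c) and Lemma \ref{split}, $F=\langle V,\Psi(\cdot-L)\rangle$, and so
\[
|F|\le m(\sigma_2)^{1/2}+\|\Psi\|_{L^2(-\infty,-\sqrt L)} .
\]
Thus $m(\sigma_2)\ge p-o(1)$. Fix $\varepsilon>0$. Let $\sigma_1$ be the first point of
$[0,\sigma_2]$ at which $m\le p_*+\varepsilon$, or $\sigma_1=\sigma_2$ if there is no such point.
Choose $\lambda=4e^{-x}/L$. Then
\begin{equation}
\Xi(\lambda)\,\sigma_2=A_x+\frac L{2\pi}+o(L). \label{Xi}
\end{equation}

We claim that
\begin{equation}
\int_0^{\sigma_1}b_-^2ds\ge\Xi(\lambda)\sigma_1-o(L). \label{early}
\end{equation}
We may assume $\sigma_1>0$, so that $m(\sigma_1)\ge p_*+\varepsilon$. Apply (\ref{B}) on
$[0,\sigma_1]$ with the parameter $\lambda_1=(\log L)/L$. It gives
\[
\int_0^{\sigma_1}b_-^2ds\ge\frac{(p_*+\varepsilon)\Xi(\lambda_1)-C}{p_L}\,\sigma_1-o(L).
\]
Here $p_L\to p_*>0$ and $\Xi(\lambda_1)\sim\Xi(\lambda)\to\infty$. The coefficient of $\sigma_1$
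therefore exceeds $\Xi(\lambda)$ for large $L$, which proves (\ref{early}).

Add (\ref{early}) to (\ref{A}) on $[\sigma_1,\sigma_2]$. The total cost is less than $A_x$, so
(\ref{Xi}) implies
\[
\log\frac{m(\sigma_1)}{m(\sigma_2)}\ge\frac{\lambda L}{2\pi}-o(1)=\frac2\pi e^{-x}-o(1).
\]
In particular $\sigma_1<\sigma_2$ for large $L$, and hence $m(\sigma_1)\le p_*+\varepsilon$. We
obtain $p\le(p_*+\varepsilon)\exp(-\frac2\pi e^{-x})$, with $\varepsilon$ arbitrary.

\medskip
\emph{Lower bound.} Fix a small $\varepsilon>0$. By Lemma \ref{pstar} there are $T_0<1$, $\kappa_0$
and a bounded control $\beta_0$ on $[0,T_0]$ such that
\begin{equation}
|(u(T_0),e_{\kappa_0})|\ge\sqrt{p_*}-\varepsilon,\qquad(1-T_0)\kappa_0^2\ge1/\varepsilon.
\label{start}
\end{equation}
These are kept fixed as $E\to\infty$. Put $\kappa_1=L^{1/4}$ and $\omega=A_{x-\varepsilon}/L$.

Apply Lemma \ref{slow} with this constant $\omega$, with $S=\sqrt L$ and $S'=2L$, on the interval
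$S\le s\le S+L-\log\kappa_1^2$. After a rescaling and a translation of time, we obtain a control
$\beta_1$ which goes from $-\kappa_1$ to $-\sqrt E$. Its duration is
$\theta_1\le\rho(\omega)^2/\kappa_1^2=o(1)$. Its cost is at most
$\rho(\omega)^2L=A_{x-\varepsilon}+o(L)$. By (\ref{gamma}), its propagator $\U_1$ satisfies
\begin{equation}
|(\U_1e_{\kappa_1},e_{\sqrt E})|^2\longrightarrow\exp\left(-\frac2\pi e^{\varepsilon-x}\right).
\label{last}
\end{equation}

For a parameter $\tau\in[0,1/\kappa_1]$ we use, in this order:
\begin{enumerate}
\item the control $\beta=0$, for a time $1/\kappa_1-\tau$;
\item the control $\beta_0$;
\item the control of Lemma \ref{exact} from $\kappa_0$ to $\kappa_1$, for a time
$1-T_0-\theta_1-1/\kappa_1$;
\item the control $\beta=-\kappa_1$, for a time $\tau$;
\item the control $\beta_1$.
\end{enumerate}
The total time is $1$. The first four steps cost $O(L^{1/4})$, so the total cost is less than $A_x$
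for large $L$. The first step changes $u_0$ by $o(1)$, uniformly in $\tau$, and we can neglect it.
Let $u_1$ be the state produced from $u_0$ by steps 2 and 3. By (\ref{start}) and Lemma \ref{exact},
$|(u_1,e_{\kappa_1})|\ge\sqrt{p_*}-C\varepsilon$.

We choose $\tau$ to avoid destructive interference with the unbound part of $u_1$. Let $H$ be the
Hamiltonian of step 4. The operator $H+\kappa_1^2$ vanishes on $e_{\kappa_1}$ and is at least
$\kappa_1^2$ on its orthogonal complement. Hence
\[
\left\|\kappa_1\int_0^{1/\kappa_1}e^{-i\tau(H+\kappa_1^2)}u_1\,d\tau
-(u_1,e_{\kappa_1})e_{\kappa_1}\right\|\le\frac2{\kappa_1}.
\]
For some $\tau$ we therefore have
\[
|(\U_1e^{-i\tau H}u_1,e_{\sqrt E})|\ge|(u_1,e_{\kappa_1})|\,|(\U_1e_{\kappa_1},e_{\sqrt E})|
-\frac2{\kappa_1}.
\]
Using (\ref{last}) and letting $\varepsilon\to0$, we obtain the lower bound. Theorem \ref{T1} is
proved.

\section{Proof of Theorem \ref{T2} and Final Remarks}

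\emph{Proof of (i).} Suppose that a control dominated by $g$ absorbs mass from some datum. By the
reductions of Section 3, it absorbs mass from a regular one, for which $m(\infty)>0$. We show that
$J(g)<\infty$.

If $g$ were bounded, we would have $\int_0^Lb_-^2=O(L)$. This contradicts (\ref{A}) on $[0,L]$ with
$\lambda=1/L$. Thus $g_k=g(2^k)\to\infty$. Put $L=2^k$ and $\lambda_k=g_ke^{-2\pi g_k}$, with $k$
large. If $g_k>\frac1\pi\log L$, then $\lambda_kL\le(\log L)/L$. In the opposite case
(\ref{budget}) holds, $\lambda_k\ge L^{-2}$, and
\[
\Xi(\lambda_k)=g_k+\frac{1+\log8\pi}{2\pi}+o(1)\ge g_k+\frac12 .
\]
Since $b_-^2\le g_k$ on $[L/2,L]$, inequality (\ref{A}) gives
\[
\log\frac{m(L/2)}{m(L)}\ge\frac{\lambda_kL}4-C(1+\lambda_kL)L^{-1/50}
\ge\frac{\lambda_kL}8-CL^{-1/50}.
\]
The left sides are nonnegative and have a finite sum, because $m(\infty)>0$. Hence
$\sum2^k\lambda_k<\infty$. The function $ge^{-2\pi g}$ is eventually nonincreasing, so $J(g)<\infty$.

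\medskip
\emph{Proof of (ii).} The assumption $J(g)<\infty$ forces $g\to\infty$. For large $s$ put
$g_1=\min(g,\log s)$. The function $g_1e^{-2\pi g_1}$ is integrable and eventually nonincreasing, so
it is $o(1/s)$. In particular $g_1\ge\frac1{2\pi}\log s$ for large $s$. Choose a probability density
$\zeta\in C_c^\infty(\frac12,1)$ and set
\[
\omega(s)=\int g_1(ys)\,\zeta(y)\,dy-1 .
\]
Then $g_1(s/2)-1\le\omega(s)\le g_1(s)-1$. Moving the derivatives onto $\zeta$, we see that $\omega$
satisfies the hypotheses of Lemma \ref{slow} for large $S$, with $S'=\infty$. Moreover
$\gamma(\omega)$ is integrable at infinity, and $\rho(\omega)^2\le g$ for large $s$.

Take $T_0$, $\kappa_0$ and $\beta_0$ as in (\ref{start}). Use $\beta_0$ on $[0,T_0]$, the control of
Lemma \ref{exact} from $\kappa_0$ to $\kappa(t_S)$ on $[T_0,t_S]$, and the control of Lemma
\ref{slow} on $[t_S,1)$. The resulting control is dominated by $g$ and tends to $-\infty$. As
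$S\to\infty$, the overlap in Lemma \ref{slow} tends to $1$, uniformly in $t$. For a large $S$ we thus
have
\[
|(u(t),e_{\kappa(t)})|\ge\sqrt{p_*}-C\varepsilon\qquad(t_S\le t<1),
\]
and this exceeds $\sqrt p$ if $\varepsilon$ is small. Finally, $e_{\kappa(t)}$ tends weakly to zero.
Therefore
\[
1-\|u(1)\|^2=\lim_{t\uparrow1}\|u(t)-u(1)\|^2
\ge\limsup_{t\uparrow1}|(u(t),e_{\kappa(t)})|^2\ge p .
\]
Theorem \ref{T2} is proved.

\medskip
The controls of Section 7 can be positive only during step 2, which does not depend on $E$. Theorem
\ref{T1} therefore remains true if the cost is replaced by the full norm
$16\pi^2\|\alpha\|^2_{L^2(0,T)}$.

Almost all the cost of these controls is spent in the short final step, where
$\alpha(t)=-c\,(T'-t)^{-1/2}$ with $T'$ slightly larger than $T$. In self-similar coordinates the
particle then sees an inverted harmonic potential, and (\ref{gamma}) can be read as the rate of
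tunnelling through it. Theorem \ref{T1} says that, in the limit, no other profile of the same cost
reduces this loss, however fast it oscillates.

Our limits are taken with $\phi$ and $T$ fixed, and we give no rate of convergence in
(\ref{gumbel}). These two data enter the result only through the number $p_*$, which we have not
computed in closed form.

\appendix

\section*{Appendix A: The Half Derivative and Its Symbol}

\textbf{The overlap kernel.} We have $\tilde e_1(k)=\frac2{\sqrt\pi}\frac k{1+k^2}$. By (\ref{W})
and scaling, (\ref{overlap}) holds with
\[
j(y)=\frac{2\sqrt2\,i}\pi\int_0^\infty\frac{k^2e^{-ik^2y}}{1+k^2}\,dk
=\frac{2\sqrt2}\pi e^{-i\pi/4}\int_0^\infty\frac{k^2e^{-k^2y}}{1-ik^2}\,dk .
\]
The first integral is regularized by a factor $e^{-\varepsilon k^2}$, and the second is obtained by
rotating the contour. The second expression gives the bound in (\ref{j}). The first gives
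\[
\int_0^\infty j(y)e^{-iy}dy=\frac{2\sqrt2}\pi\int_0^\infty\frac{k^2\,dk}{(1+k^2)^2}=\frac1{\sqrt2}.
\]

\medskip
\noindent\textbf{The symbol $M$.} Substitute $1-t'=(1-t)e^y$ in (\ref{marchaud}). This gives
$e^{-3s/4}\Lambda h=M(D)Q$, with
\begin{equation}
M(D)Q(s)=\frac{e^{-i\pi/4}}{2\sqrt\pi}\int_0^\infty
\left(Q(s)-e^{-y/4}Q(s-y)\right)\frac{e^y\,dy}{(e^y-1)^{3/2}}. \label{kernelM}
\end{equation}
Take $Q=e^{i\xi s}$ and put $w=\frac14+i\xi$. An integration by parts leads to a Beta integral:
\[
M(\xi)=\frac{e^{-i\pi/4}\,w}{\sqrt\pi}\int_0^\infty\frac{e^{-wy}\,dy}{\sqrt{e^y-1}}
=e^{-i\pi/4}\,\frac{\Gamma(\frac34+i\xi)}{\Gamma(\frac14+i\xi)}
=\frac{|\Gamma(\frac34+i\xi)|^2}{2\pi}\left(e^{\pi\xi}-ie^{-\pi\xi}\right).
\]
The last step is the reflection formula. This proves (\ref{M}).

Stirling's expansion, which can be differentiated, gives
\[
|\Gamma(\tfrac34+i\xi)|^2=2\pi|\xi|^{1/2}e^{-\pi|\xi|}\left(1+O(\xi^{-2})\right),\qquad|\xi|\to\infty.
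\]
This proves (a). It also shows that $M$ and $a$ are symbols of orders $\frac12$ and $\frac14$. The
convolution kernel $k$ of such a symbol is smooth away from the origin and decreases rapidly with
its derivatives \cite[Chapter VI]{Stein}. Moreover $sk(s)$ is the kernel of a symbol of negative
order, so it is integrable. The commutator with $\chi$ has kernel $(\chi(s')-\chi(s))k(s-s')$.
Young's inequality now gives (b).

\medskip
\noindent\textbf{The map $\T$.} Define
\[
\widetilde{\T G}(k)=\frac{e^{i\pi/8}}{\sqrt\pi}\int_\R\hat G(\xi)\,
\frac{\Gamma(\frac34-i\xi)}{|\Gamma(\frac34-i\xi)|}\;k^{-1/2+2i\xi}\,d\xi .
\]
This map is unitary, by Plancherel's theorem in the variable $\log k^2$. It turns translations into
dilations, which gives $\T^{-1}e_\kappa=\Psi(\cdot-\log\kappa^2)$ with $\Psi=\T^{-1}e_1$.

For $Q\in C_c^\infty(\R)$ we have $h(1-\tau)=(2\pi)^{-1/2}\int\hat Q(\xi)\tau^{-1/4-i\xi}d\xi$. Insert
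this in (\ref{W}) and use
\[
\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-(\varepsilon+ik^2)\tau}\tau^{-1/4-i\xi}d\tau
=\Gamma(\tfrac34-i\xi)\,e^{-3\pi i/8}\,e^{-\pi\xi/2}\,k^{-3/2+2i\xi}.
\]
We obtain $W_1h=\T a(D)Q$. By density this extends to every $Q\in H^{1/4}$ with compact support.

Finally, for regular $u_0$, $k^{1/2}e^{-ik^2}\tilde u_0(k)$ is a Schwartz function of $\log k^2$. The
derivative of the phase of $\Gamma(\frac34-i\xi)$ grows only logarithmically. Hence
$\hat v_0\in H^1(\R)$, that is, $sv_0\in L^2(\R)$. This completes the proof of (c).

\begin{thebibliography}{99}

\bibitem{ADFT} R. Adami, G. Dell'Antonio, R. Figari, A. Teta, Blow-up solutions for the
Schr\"odinger equation in dimension three with a concentrated nonlinearity,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 21 (2004), 121--137.

\bibitem{Albeverio} S. Albeverio, F. Gesztesy, R. H{\o}egh-Krohn, H. Holden,
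\emph{Solvable Models in Quantum Mechanics}, Springer, 1988.

\bibitem{Azizi} S. Azizi, Universal threshold memory in bound-state recapture, arXiv:2611.01056.

\bibitem{BLP} A. Balmaseda, D. Lonigro, J. M. P\'erez-Pardo, Global approximate controllability
of quantum systems by form perturbations and applications, arXiv:2402.02955.

\bibitem{BK} M. V. Berry, G. Klein, Newtonian trajectories and quantum waves in expanding force
fields, \emph{J. Phys. A} 17 (1984), 1805--1815.

\bibitem{CDFM} M. Correggi, G. Dell'Antonio, R. Figari, A. Mantile, Ionization for three
dimensional time-dependent point interactions, arXiv:math-ph/0402011.

\bibitem{Fraiman} G. M. Fraiman, Asymptotic stability of manifold of self-similar solutions in
self-focusing, \emph{Sov. Phys. JETP} 61 (1985), 228--233.

\bibitem{KK} B. Kwak, S. Kwon, A universal bound on the blow-up rate for the focusing
mass-critical nonlinear Schr\"odinger equation, arXiv:2602.21968.

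\bibitem{LPSS} M. J. Landman, G. C. Papanicolaou, C. Sulem, P.-L. Sulem, Rate of blowup for
solutions of the nonlinear Schr\"odinger equation at critical dimension,
\emph{Phys. Rev. A} 38 (1988), 3837--3843.

\bibitem{Mantile} A. Mantile, Point interaction controls for the energy transfer in 3-D quantum
systems, arXiv:math/0510270.

\bibitem{Mantile1D} A. Mantile, Stability and control of a 1D quantum system with confining time
dependent delta potentials, arXiv:1006.3329.

\bibitem{MR} F. Merle, P. Rapha\"el, On a sharp lower bound on the blow-up rate for the $L^2$
critical nonlinear Schr\"odinger equation, \emph{J. Amer. Math. Soc.} 19 (2006), 37--90.

\bibitem{Perelman} G. Perelman, On the formation of singularities in solutions of the critical
nonlinear Schr\"odinger equation, \emph{Ann. Henri Poincar\'e} 2 (2001), 605--673.

\bibitem{Petrovsky} I. Petrowsky, Zur ersten Randwertaufgabe der W\"armeleitungsgleichung,
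\emph{Compositio Math.} 1 (1935), 383--419.

\bibitem{SP} D. Sokolovski, M. Pons, Adiabaticity in a time dependent trap: a passage near
continuum threshold, arXiv:1506.04019.

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem{Strichartz} R. S. Strichartz, Multipliers on fractional Sobolev spaces,
\emph{J. Math. Mech.} 16 (1967), 1031--1060.

\bibitem{Yafaev} D. R. Yafaev, Scattering theory for time-dependent zero-range potentials,
\emph{Ann. Inst. H. Poincar\'e Sect. A} 40 (1984), 343--359.

\end{thebibliography}

\end{document}
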